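\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A List-Size Proof for Testing Against Conditional Independence Over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed testing against conditional independence is considered, with finite alphabets and $L$ observers connected to a detector by orthogonal discrete memoryless channels. Sreekumar and G\"und\"uz gave single-letter bounds on the optimal type 2 error exponent under vanishing type 1 error probability, and showed that they meet for $L=1$. We give a short proof that uses no source coding, channel coding or separation theorem. Achievability for every $L$ comes from one estimate of the expected size of a list, and the converse is the standard chain rule argument. One clause of the original statement has to be changed: for $L\geq 2$, our converse does not restrict the auxiliary alphabets to size $|\U_l|+4$, where $\U_l$ is the alphabet of observer $l$. An example with two observers shows that the converse is false with this restriction.
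\end{abstract}

\section{Introduction}

A detector that relies on remote observers sees their data only through the channels that connect them to it. Distributed hypothesis testing (HT) asks how well it can then decide between two laws for the data. In \textit{testing against conditional independence (TACI)}, observer $l\in\{1,\ldots,L\}$ has $k$ samples of $U_l$, the detector has $k$ samples of $(V,Z)$, and the alternative hypothesis makes $V$ independent of $(U_1,\ldots,U_L)$ given $Z$. Each observer may use its own discrete memoryless channel (DMC) at most $\tau k$ times.

Sreekumar and G\"und\"uz \cite[Th.~4]{SG17} gave single-letter bounds on the optimal type 2 error exponent (T2-EE) of this problem as the type 1 error probability vanishes, and on the optimal rate of a related joint source-channel coding (JSCC) problem. For one observer and a channel of capacity $C$, the bounds show that the T2-EE is the supremum of $I(V;W|Z)$ over $(Z,V)-U-W$ with $I(U;W|Z)\leq\tau C$ \cite[Lemma~5]{SG17}. In this paper, we give a direct proof of these results, stated below as Theorem~\ref{thm:main} and Lemma~\ref{lem:single}. We omit only the cardinality restriction in the converse for $L\geq2$, which Proposition~\ref{prop:counter} shows to be false.

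HT over noiseless rate-limited links goes back to Berger \cite{Berger} and to Ahlswede and Csisz\'ar \cite{AC}, who solved testing against independence with one observer. Binning was introduced in \cite{SHA}, and Rahman and Wagner \cite{RW} proved it optimal for TACI with one observer. For noisy channels, the proof in \cite{SG17} is a chain of reductions. Stein's lemma gives a multi-letter exponent, which is identified with a JSCC rate. An extension of the separation theorem of \cite{XL} removes the channels, the Berger--Tung (BT) bounds \cite[Ch.~12]{EGK} are applied, and a further randomization simplifies the answer for $L=1$. A related two-stage method, which codes within subblocks and tests across them, is used in \cite{SWT}. Later proofs for $L=1$ \cite{SG20,SW} specialize schemes for general hypotheses. These combine quantization, binning and unequal error protection, and lead to four and three competing exponents, respectively.

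The proof given here has one coding step. From the channel outputs and $Z^k$, the detector forms a list of candidates for $V^k$, and checks whether the observed $V^k$ is on it. No message or codeword is decoded, so no decoding error has to be made exponentially rare. The type 2 error probability is controlled by the expected size of the list, and a union bound on this size produces exactly the $2^L$ expressions in the theorem. We use only the weak law of large numbers, Markov's inequality, basic information inequalities and, for the cardinality bound when $L=1$, Carath\'eodory's theorem.

Several ingredients are borrowed. The encoder is the exponential race of Li and El Gamal \cite{LEG}. Li and Anantharam \cite{LA} showed that a race over pairs, such as a reconstruction and a channel input, can replace covering, packing and binning. Their generalized Poisson matching lemma is a single-race counterpart of our count. The closest work in method is that of Guo \textit{et al.} \cite{GSDY}, who apply this lemma to testing against independence with one observer and a noiseless link. The relation between such tests and source coding with a helper appears in \cite{AC,TC}, and our converse is the usual argument for the BT outer bound. What we add is the list estimate that treats all observers, their channels and the side information at once, together with the counterexample. The facts that we need from these works are proved below.

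\textbf{Notations:} Calligraphic letters denote alphabets, and $X-Y-Z$ denotes a Markov chain. We write $\Lcal=\{1,\ldots,L\}$ and $X_l^m=(X_{l,1},\ldots,X_{l,m})$. For $S\subseteq\Lcal$, we put $S^c=\Lcal\setminus S$ and $X_S=(X_l)_{l\in S}$, and $l^c$ stands for $\{l\}^c$. Logarithms have base 2. Probabilities and information measures refer to the null hypothesis unless stated otherwise.

\section{System Model}

All source, channel and auxiliary alphabets are finite. The data $(U_\Lcal^k,V^k,Z^k)$ consist of $k$ independent and identically distributed (i.i.d.) samples from
\begin{equation*}
H_0: P_{U_\Lcal VZ}\quad\text{or}\quad H_1: Q_{U_\Lcal VZ}=P_{U_\Lcal Z}P_{V|Z}.
\end{equation*}
Fix a bandwidth ratio $\tau>0$. Encoder $l$ maps $U_l^k$ to $X_l^n$, where $n\leq\tau k$, possibly using private randomness. The channels $P_{Y_l|X_l}$ are memoryless and act independently. Let
\begin{equation*}
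C_l\triangleq\max_{P_{X_l}}I(X_l;Y_l),\qquad C_S\triangleq\sum_{l\in S}C_l .
\end{equation*}
The detector observes $V^k$ and $\Omega\triangleq(Y_\Lcal^n,Z^k)$. Since $\Omega$ is generated from $(U_\Lcal^k,Z^k)$, its observations under $H_1$ have the law
\begin{equation}
Q_{\Omega V^k}=P_\Omega\,P_{V^k|Z^k}. \label{eq:Q}
\end{equation}

Let $\beta(k,\tau,\epsilon)$ be the infimum of the probability of accepting $H_0$ under $H_1$, over all encoders and detectors that reject $H_0$ with probability at most $\epsilon\in(0,1)$ under $H_0$. Define
\begin{align*}
\kappa(\tau,\epsilon)&\triangleq\liminf_{k\to\infty}-\tfrac1k\log\beta(k,\tau,\epsilon),\\
\kappa(\tau)&\triangleq\lim_{\epsilon\to0}\kappa(\tau,\epsilon),\\
\theta(\tau)&\triangleq\sup\tfrac1k I(V^k;Y_\Lcal^n|Z^k),
\end{align*}
where the supremum is over $k$, $n\leq\tau k$ and the encoders. By \eqref{eq:Q}, this mutual information equals $D(P_{\Omega V^k}\|Q_{\Omega V^k})$, so $\theta(\tau)$ is the multi-letter exponent of \cite{SG17}. The next lemma is the standard weak converse \cite{AC}.

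\begin{lemma}\label{lem:weak}
For every $\tau>0$, $\kappa(\tau)\leq\theta(\tau)$.
\end{lemma}
\begin{IEEEproof}
If a scheme has error probabilities $\alpha\leq\epsilon$ and $\beta$, the data processing inequality gives
\begin{align*}
k\theta(\tau)&\geq(1-\alpha)\log\frac{1-\alpha}{\beta}+\alpha\log\frac{\alpha}{1-\beta}\\
&\geq(1-\epsilon)\log\frac1\beta-1 .
\end{align*}
Hence $(1-\epsilon)\kappa(\tau,\epsilon)\leq\theta(\tau)$. Let $\epsilon\to0$.
\end{IEEEproof}

\section{Bounds for the TACI and $L$-helper JSCC Problems}

In the $L$-helper JSCC problem, the data follow $H_0$, and the $L$ encoders and channels are as above. An additional encoder observes $V^k$ and sends a message from a set $\M$ without error. The decoder must recover $V^k$ from this message and $\Omega$. A rate $R$ is achievable if, for every $\lambda>0$, there is a sequence of codes with $\limsup_k\frac1k\log|\M|\leq R$ whose error probability is at most $\lambda$ for all large $k$. Let $R(\tau)$ be the infimum of the achievable rates.

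For auxiliary random variables $W_\Lcal$ and $S\subseteq\Lcal$, including $S=\emptyset$, let
\begin{align}
F_S&\triangleq H(V|W_{S^c},Z)+I(U_S;W_S|W_{S^c},V,Z)-\tau C_S \notag\\
&=H(V|W_\Lcal,Z)+I(U_S,V;W_S|W_{S^c},Z)-\tau C_S. \label{eq:F}
\end{align}
The two forms agree by the chain rule. We use the Markov conditions
\begin{align}
(Z,V,U_{l^c},W_{l^c})-U_l-W_l,&\quad l\in\Lcal, \label{eq:long}\\
(Z,V,U_{l^c})-U_l-W_l,&\quad l\in\Lcal. \label{eq:short}
\end{align}
Condition \eqref{eq:long} says that the joint law is $P_{U_\Lcal VZ}\prod_lP_{W_l|U_l}$.

The following lemma gives achievability for both problems.

\begin{lemma}\label{lem:list}
Let $W_\Lcal$ satisfy \eqref{eq:long}, let $F=\max_SF_S$, and let $\delta>0$. For all large $k$, with $n=\lfloor\tau k\rfloor$, there are deterministic encoders and a list $\Lambda=\Lambda(\Omega)\subseteq\V^k$ such that
\begin{equation*}
\Ex|\Lambda|\leq2^{k(F+\delta)}\quad\text{and}\quad\lim_{k\to\infty}\Pr(V^k\notin\Lambda)=0 .
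\end{equation*}
\end{lemma}

\begin{IEEEproof}
\textbf{Encoding:} Let $P_{X_l}$ attain $C_l$. For $t=(w^k,x^n)\in\W_l^k\times\X_l^n$, put
\begin{equation*}
p_l(t|u^k)=\prod_{i=1}^kP_{W_l|U_l}(w_i|u_i)\prod_{j=1}^nP_{X_l}(x_j).
\end{equation*}
Draw tables of exponential random variables $E_l(t)$ of mean one, independent of each other and of the data. Encoder $l$ selects the pair $T_l=(W_l^k,X_l^n)$ that minimizes $E_l(t)/p_l(t|U_l^k)$, a zero denominator giving $\infty$, and transmits $X_l^n$. Call the minimum $G_l$.

Condition on the data, and write $p(t)=p_l(t|U_l^k)$. Apart from ties, which have probability zero, $(T_l,G_l)=(t,g)$ means that $E_l(t)=gp(t)$ and $E_l(s)>gp(s)$ for all $s\neq t$. The density of $(T_l,G_l)$ is therefore
\begin{equation*}
p(t)e^{-gp(t)}\prod_{s\neq t}e^{-gp(s)}=p(t)e^{-g}.
\end{equation*}
Thus $T_l$ has law $p$, and $G_l$ is exponential of mean one. Given also $(T_l,G_l)=(t,g)$, each $E_l(s)$ with $s\neq t$ is $gp(s)$ plus an exponential of mean one. Hence, for every $\gamma>0$,
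\begin{equation}
\Pr\big(E_l(s)\leq\gamma\,\big|\,U_l^k,T_l=t\big)\leq\gamma,\quad s\neq t. \label{eq:loser}
\end{equation}

The tables are independent, so, averaged over them, $(U_\Lcal^k,V^k,Z^k,W_\Lcal^k)$ is exactly i.i.d.\ with law $P_{U_\Lcal VZW_\Lcal}$. The sequences $(X_l^n,Y_l^n)$ are i.i.d.\ with laws $P_{X_l}P_{Y_l|X_l}$, and are independent of it and of each other. The entropies and the conditional probabilities $P(\cdot|\cdot)$ below refer to this averaged law, with $P(\cdot|\cdot)=0$ if the condition has probability zero.

\textbf{The list:} Let $\eta=\delta/(L+2)$, and set
\begin{align*}
\log\gamma_l&=-H(T_l|U_l^k)+k\eta,\\
\log N_S&=H(V^k,T_S|T_{S^c},\Omega)+k\eta .
\end{align*}
Put $v^k$ in $\Lambda$ if some $t_\Lcal$ satisfies
\begin{align}
E_l(t_l)&\leq\gamma_l&&\text{for all } l\in\Lcal, \label{eq:a}\\
P(v^k,t_S|t_{S^c},\Omega)&\geq1/N_S&&\text{for all } S\subseteq\Lcal. \label{eq:b}
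\end{align}

\textbf{Probability of a miss:} Each of $-\log p_l(T_l|U_l^k)$ and $-\log P(V^k,T_S|T_{S^c},\Omega)$ is a sum of $k$ i.i.d.\ terms plus a sum of $n$ i.i.d.\ terms. With probability tending to one, all of them lie within $k\eta/2$ of their means, and $G_l\leq2^{k\eta/2}$ for all $l$. Since $E_l(T_l)=G_l\,p_l(T_l|U_l^k)$, the true pair $(V^k,T_\Lcal)$ then satisfies \eqref{eq:a} and \eqref{eq:b}. So $\Pr(V^k\notin\Lambda)\to0$.

\textbf{Size of the list:} Condition on the data, $T_\Lcal$ and $Y_\Lcal^n$. The tables remain independent, each with its law given $(U_l^k,T_l)$, because $T_l$ is a function of $U_l^k$ and table $l$, and $Y_\Lcal^n$ is generated from $T_\Lcal$ by independent noise. Group the pairs $(v^k,t_\Lcal)$ by the set $S=\{l:t_l\neq T_l\}$. In group $S$ we have $t_{S^c}=T_{S^c}$, so at most $N_S$ pairs satisfy \eqref{eq:b}, since probabilities sum to one. By \eqref{eq:loser}, each of them satisfies \eqref{eq:a} with probability at most $\prod_{l\in S}\gamma_l$. Therefore
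\begin{equation}
\Ex|\Lambda|\leq\sum_{S\subseteq\Lcal}N_S\prod_{l\in S}\gamma_l . \label{eq:count}
\end{equation}
By \eqref{eq:long}, $\sum_{l\in S}H(W_l|U_l)=H(W_S|U_S,W_{S^c},V,Z)$, and so
\begin{align*}
&H(V^k,T_S|T_{S^c},\Omega)-\sum_{l\in S}H(T_l|U_l^k)\\
&\quad=kH(V,W_S|W_{S^c},Z)-k\sum_{l\in S}H(W_l|U_l)\\
&\qquad+n\sum_{l\in S}\big(H(X_l|Y_l)-H(X_l)\big)\\
&\quad=kF_S+(\tau k-n)C_S .
\end{align*}
Thus \eqref{eq:count} gives $\Ex|\Lambda|\leq2^{L+C_\Lcal}\,2^{k(F+\delta-\eta)}$.

By Markov's inequality, for some realization of the tables both the miss probability and the expected list size are at most three times their averages. Fix this realization. The constant factors are absorbed by $2^{-k\eta}$ for large $k$.
\end{IEEEproof}

The next lemma gives the converse for both problems.

\begin{lemma}\label{lem:conv}
For any encoders with $n\leq\tau k$, there are finite-valued $W_\Lcal$ that satisfy \eqref{eq:short} and
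\begin{align}
H(V|W_\Lcal,Z)&\leq\tfrac1kH(V^k|\Omega), \label{eq:c1}\\
I(U_\Lcal,V;W_S|W_{S^c},Z)&\leq\tau C_S,\quad S\subseteq\Lcal. \label{eq:c2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $J$ be uniform on $\{1,\ldots,k\}$ and independent of everything else. Let $(U_\Lcal,V,Z)$ be the $J$th sample, and put
\begin{equation*}
K=\big(J,U_\Lcal^{J-1},V^{J-1},(Z_i)_{i\neq J}\big),\quad W_l=(K,Y_l^n).
\end{equation*}
The index $J$, the other samples, and the randomness of the encoders and channels are jointly independent of the $J$th sample. Since $W_l$ is a function of these and $U_l$, \eqref{eq:short} holds. For the same reason, $K$ is independent of $(U_\Lcal,V,Z)$. Now
\begin{equation*}
H(V^k|\Omega)=\sum_{i=1}^kH(V_i|V^{i-1},\Omega)\geq kH(V|W_\Lcal,Z),
\end{equation*}
which is \eqref{eq:c1}. Moreover,
\begin{align*}
&kI(U_\Lcal,V;W_S|W_{S^c},Z)\\
&\quad\overset{(a)}{=}kI(U_\Lcal,V;Y_S^n|Y_{S^c}^n,K,Z)\\
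&\quad\overset{(b)}{=}I(U_\Lcal^k,V^k;Y_S^n|Y_{S^c}^n,Z^k)\\
&\quad\overset{(c)}{\leq}\sum_{l\in S}\sum_{j=1}^n\big(H(Y_{l,j})-H(Y_{l,j}|X_{l,j})\big)\leq nC_S .
\end{align*}
Here (a) holds because $K$ is part of $W_{S^c}$ if $S\neq\Lcal$, and by the independence of $K$ if $S=\Lcal$. Step (b) is the chain rule. For (c), given $X_S^n$, the outputs $Y_S^n$ are independent of the data and $Y_{S^c}^n$. The mutual information is thus at most $H(Y_S^n)-H(Y_S^n|X_S^n)$, and the channels are memoryless and independent.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[{\cite[Th.~4]{SG17}}, with corrected alphabets in $R^o$]\label{thm:main}
Let $L\geq1$ and $\tau>0$. Let $R^i(\tau)$ be the infimum of $\max_SF_S$ over $W_\Lcal$ that satisfy \eqref{eq:long}, $|\W_l|\leq|\U_l|+4$ for all $l$, and
\begin{equation}
I(U_S;W_S|V,W_{S^c},Z)\leq\tau C_S,\quad S\subseteq\Lcal. \label{eq:feas}
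\end{equation}
Let $R^o(\tau)$ be the infimum of $\max_SF_S$ over all finite-valued $W_\Lcal$ that satisfy \eqref{eq:short} and \eqref{eq:feas}. Then
\begin{equation}
R^o(\tau)\leq R(\tau)\leq R^i(\tau) \label{eq:rate}
\end{equation}
and
\begin{align}
H(V|Z)-R^i(\tau)&\leq\kappa(\tau)\leq\theta(\tau)\notag\\
&\leq H(V|Z)-R^o(\tau). \label{eq:exp}
\end{align}
\end{theorem}

\begin{IEEEproof}
\textbf{Achievability:} Take $W_\Lcal$ satisfying \eqref{eq:long}, and use the encoders and the list of Lemma~\ref{lem:list}. Accept $H_0$ if and only if
\begin{equation*}
V^k\in\Lambda\quad\text{and}\quad P_{V^k|Z^k}(V^k|Z^k)\leq2^{-k(H(V|Z)-\delta)}.
\end{equation*}
The type 1 error probability tends to zero by Lemma~\ref{lem:list} and the law of large numbers. By \eqref{eq:Q}, the type 2 error probability is at most
\begin{equation*}
2^{-k(H(V|Z)-\delta)}\,\Ex|\Lambda|\leq2^{-k(H(V|Z)-F-2\delta)} .
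\end{equation*}
For the JSCC problem, give each $v^k$ an independent uniform label from a set of size $\lceil2^{k(F+2\delta)}\rceil$, and send the label of $V^k$. The decoder outputs a member of $\Lambda$ with this label, if there is one. The error probability, averaged over the labels, is at most $\Pr(V^k\notin\Lambda)+2^{-k\delta}$, and some labeling does at least as well. Letting $\delta\to0$ and optimizing over $W_\Lcal$ proves both inequalities that involve $R^i(\tau)$.

\textbf{Converse:} Given any encoders, take $W_\Lcal$ from Lemma~\ref{lem:conv}. Inequality \eqref{eq:c2} implies \eqref{eq:feas}. Together with the second form in \eqref{eq:F}, it also gives $F_S\leq H(V|W_\Lcal,Z)$ for all $S$. By \eqref{eq:c1}, $R^o(\tau)\leq\frac1kH(V^k|\Omega)$. Hence $\theta(\tau)\leq H(V|Z)-R^o(\tau)$, and Lemma~\ref{lem:weak} completes \eqref{eq:exp}.

For a JSCC code with error probability at most $\lambda$, Fano's inequality gives $H(V^k|\Omega)\leq\log|\M|+1+\lambda k\log|\V|$. Dividing by $k$, and letting $k\to\infty$ and then $\lambda\to0$, we obtain
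\begin{equation}
R(\tau)\geq H(V|Z)-\theta(\tau)\geq R^o(\tau), \label{eq:fano}
\end{equation}
which completes \eqref{eq:rate}.
\end{IEEEproof}

For a single observer, whose index we omit, the exponent is determined exactly.

\begin{lemma}[{\cite[Lemma~5]{SG17}}]\label{lem:single}
For $L=1$ and $\tau>0$,
\begin{equation}
\kappa(\tau)=\theta(\tau)=\sup_WI(V;W|Z), \label{eq:single}
\end{equation}
where $W$ is subject to $I(U;W|Z)\leq\tau C$, $(Z,V)-U-W$ and $|\W|\leq|\U|+4$. Moreover, $R(\tau)=R^i(\tau)=H(V|Z)-\theta(\tau)$. In particular, Theorem~\ref{thm:main} holds for $L=1$ with $|\W|\leq|\U|+4$ imposed in $R^o(\tau)$ as well.
\end{lemma}
\begin{IEEEproof}
Call the supremum $\Phi$. Every admissible $W$ has $I(U,V;W|Z)=I(U;W|Z)\leq\tau C$. It therefore satisfies \eqref{eq:feas}, and $\max_SF_S=H(V|W,Z)$ by \eqref{eq:F}. Thus
\begin{equation}
\Phi\leq H(V|Z)-R^i(\tau)\leq\kappa(\tau)\leq\theta(\tau). \label{eq:chain}
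\end{equation}

Conversely, for any encoder, Lemma~\ref{lem:conv} gives a $W$ with $I(V;W|Z)\geq\frac1kI(V^k;Y^n|Z^k)$ that is admissible except for its cardinality. The vectors
\begin{equation*}
\big(P_{U|W=w},\,H(U|Z,W=w),\,H(V|Z,W=w)\big)
\end{equation*}
lie in an affine space of dimension $|\U|+1$. By Carath\'eodory's theorem, their mean is a convex combination of at most $|\U|+2$ of them. Use these weights as the law of $W$, and keep $P_{UVZ|W}=P_{U|W}P_{VZ|U}$. This preserves $P_{UVZ}$, the Markov chain, $I(U;W|Z)$ and $I(V;W|Z)$. Hence $\theta(\tau)\leq\Phi$, and equality holds throughout \eqref{eq:chain}.

Now \eqref{eq:rate} and \eqref{eq:fano} give $R(\tau)=R^i(\tau)$. Finally, \eqref{eq:long} and \eqref{eq:short} coincide for $L=1$, so imposing the cardinality bound turns $R^o(\tau)$ into $R^i(\tau)$.
\end{IEEEproof}

\begin{remark}
The achievability proof uses neither \eqref{eq:feas} nor a cardinality bound. The assumption $Q_{U_\Lcal VZ}>0$ of \cite{SG17} is not needed anywhere. Nor are the multi-letter identities $\kappa(\tau)=\theta(\tau)=H(V|Z)-R(\tau)$ for general $L$, through which the proof in \cite{SG17} passes.
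\end{remark}

In \cite[Th.~4]{SG17}, the restriction $|\W_l|\leq|\U_l|+4$ is included in the definition of $R^o(\tau)$ for every $L$. Denote this restricted infimum by $\tilde R^o(\tau)$. It cannot replace $R^o(\tau)$ in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:counter}
There is an instance with $L=2$, $\tau=1$, noiseless channels and $Q_{U_\Lcal VZ}>0$ for which $R(1)<\tilde R^o(1)$ and $\theta(1)>H(V|Z)-\tilde R^o(1)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}. None of the proofs above depends on this proposition.
\end{IEEEproof}

\section{Conclusions}

For TACI over orthogonal DMCs with finite alphabets, the achievable T2-EE and JSCC rate of \cite{SG17} both follow from the count \eqref{eq:count}. Each $F_S$ has a direct meaning: it bounds the exponent of the expected number of candidates that are wrong about exactly the observers in $S$. A channel enters this count only through $H(X_l)-H(X_l|Y_l)$, which explains why its reliability function does not appear. With the standard converse, this determines the T2-EE for one observer as the type 1 error probability vanishes. For several observers, the converse holds with unrestricted finite auxiliary alphabets, and can fail with alphabets of size $|\U_l|+4$. We have not determined whether some larger cardinality bound suffices.

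\appendices

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

The example uses a modulo-two sum, as in \cite{KM}, so that the observers gain by describing the same samples. Let $U_l=(A_l,B_l)$, where $A_l$ is uniform on eight values and $B_l$ is uniform on $\mathbb{F}_2^2$. Let $Z$ be uniform on the three nonzero vectors of $\mathbb{F}_2^2$. These five variables are independent. Put
\begin{equation*}
V=(A_1,\,A_2,\,B_1+B_2,\,Z\cdot B_1),
\end{equation*}
where the dot is the inner product over $\mathbb{F}_2$. Given $Z$, the variable $V$ is uniform on its $2^9$ values, so $H(V|Z)=9$ and $Q_{U_\Lcal VZ}>0$. Given $(V,Z)$, the pair $U_\Lcal$ has two equally likely values, which differ in both $U_1$ and $U_2$. The example is symmetric in the observers, since $Z\cdot B_2=Z\cdot B_1+Z\cdot(B_1+B_2)$. Both channels are noiseless with 16 inputs, so $C_1=C_2=4$.

For $k=n=2$, let observer $l$ send the eight bits $(A_{l,1},B_{l,1},A_{l,2})$. Then $\Omega$ determines $V^2$ except for the last three bits of $V_2$. Hence $\theta(1)\geq9-3/2$. Sending these three bits over the error-free link and repeating the code gives $R(1)\leq3/2$. It remains to show that $\tilde R^o(1)>3/2$.

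On alphabets of size $|\U_l|+4=36$, the laws that satisfy \eqref{eq:short} form a compact set, on which $\max_SF_S$ is continuous. It therefore suffices to show that \eqref{eq:short} and $\max_SF_S\leq3/2$ force $|\W_1|\geq40$. Assume these two conditions.

\textbf{A chain of equalities:} By \eqref{eq:short}, the variables $(U_1,W_1)$, $U_2$ and $Z$ are independent. So $(A_2,B_1+B_2)$ is uniform and independent of $(U_1,W_1,Z)$. Hence $H(V|W_1,Z)=5+h$, where
\begin{align*}
h&\triangleq H(A_1,Z\cdot B_1|W_1,Z)\\
&=\frac13\sum_{z\neq0}H(A_1,z\cdot B_1|W_1).
\end{align*}
As $F_{\{2\}}\geq H(V|W_1,Z)-4$, we have $h\leq1/2$. As $F_{\{1,2\}}=2-H(U_\Lcal|W_\Lcal,V,Z)$, the latter entropy is at least $1/2$. For distinct nonzero $z$ and $z'$, the bits $z\cdot B_1$ and $z'\cdot B_1$ determine $B_1$, so
\begin{align}
H(U_1|W_1)&\leq H(A_1,z\cdot B_1|W_1)\notag\\
&\quad+H(A_1,z'\cdot B_1|W_1). \label{eq:pair}
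\end{align}
Averaging over the three pairs gives $H(U_1|W_1)\leq2h$. Since $(U_1,V,Z)$ determines $U_2$,
\begin{align*}
\tfrac12&\leq H(U_\Lcal|W_\Lcal,V,Z)\leq H(U_1|W_1,A_1,Z\cdot B_1,Z)\\
&=H(U_1|W_1)-h\leq h\leq\tfrac12 .
\end{align*}
Thus $H(U_1|W_1)=1$, and \eqref{eq:pair} is an equality for all three pairs.

\textbf{The form of $W_1$:} Condition on a value $w$ of $W_1$ of positive probability. Equality in \eqref{eq:pair} makes $(A_1,z\cdot B_1)$ and $(A_1,z'\cdot B_1)$ independent. So $A_1$ is constant, and the numbers $m_z=\Ex[(-1)^{z\cdot B_1}|W_1=w]$ satisfy $m_zm_{z'}=m_{z+z'}$ for distinct nonzero $z,z'$. If $\mu$ is the product of these three numbers, then $m_z^2=\mu$ for each $z\neq0$. Hence $\mu^3=\mu^2$, and $\mu\in\{0,1\}$. If $\mu=1$, then $w$ determines $U_1$. If $\mu=0$, then $B_1$ is uniform given $w$, and we call $w$ an erasure.

Let $\Ecal_1$ be the event that $W_1$ is an erasure. Since $1=H(U_1|W_1)=2\Pr(\Ecal_1)$, it has probability $1/2$. By symmetry, the same statements hold for $W_2$ and the corresponding event $\Ecal_2$.

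\textbf{Counting symbols:} Outside $\Ecal_1\cap\Ecal_2$, the tuple $(W_\Lcal,V,Z)$ determines $U_\Lcal$, and on this event it leaves at most two values. Therefore
\begin{equation*}
\tfrac12\leq H(U_\Lcal|W_\Lcal,V,Z)\leq\Pr(\Ecal_1\cap\Ecal_2),
\end{equation*}
so $\Ecal_1=\Ecal_2$ almost surely. Every pair $(u_1,u_2)$ has positive probability, and conditioning on it gives, by \eqref{eq:short},
\begin{equation*}
\Pr(\Ecal_1|U_1=u_1)=\Pr(\Ecal_2|U_2=u_2).
\end{equation*}
Both sides are thus constant, and equal to $1/2$. It follows that each of the 32 values of $U_1$ has a symbol of $W_1$ that identifies it, and each of the eight values of $A_1$ has an erasure symbol of its own. Hence $|\W_1|\geq40$, as required. \hfill$\blacksquare$

\end{document}
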